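# A Short Proof of the Condition-Based Complexity Bound for Conic Linear Optimization via the Ellipsoid Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$CP(d):\qquad \text{maximize } c^Tx \quad \text{s.t.}\quad b-Ax\in C_Y,\quad x\in C_X,$$

with data $d=(A,b,c)$. Here $C_X\neq\{0\}$ is a closed convex cone in Euclidean $n$-space, and $C_Y$ is a closed convex cone in an $m$-dimensional normed space. We assume that $CP(d)$ and its dual are feasible and that Renegar's condition number $\mathcal C(d)$ is finite. For three classes of cones, Freund and Vera bounded in terms of $\mathcal C(d)$ the number of iterations that the ellipsoid algorithm needs to find an $\epsilon$-optimal solution. We give one short proof for all three classes, starting from the definition of $\mathcal C(d)$. It replaces the construction of an inscribed ball by the construction of one chord in each direction.

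The proof needs no regularity of the cones. In exact arithmetic it gives the bound

$$\left\lceil 2k(k+1)\ln\left(15\,\kappa\,\mathcal C(d)^3\max\{1,\|c\|/\epsilon\}\right)\right\rceil ,$$

where $k\le n+1$ and $\kappa$ depends only on the cones and the norms. This implies the bounds of Freund and Vera, with smaller constants. If each cone is a subspace, or is self-dual in a Euclidean space, then one can take $\kappa=1$.

**AMS Subject Classification:** 90C25, 90C60

**Keywords:** Conic Optimization, Ellipsoid Method, Condition Number, Rank-One Perturbation

## 1 Introduction

This paper concerns the conic linear program

$$CP(d):\qquad \text{maximize } c^Tx \quad \text{s.t.}\quad b-Ax\in C_Y,\quad x\in C_X,$$

and its dual

$$CD(d):\qquad \text{minimize } b^Ty \quad \text{s.t.}\quad A^Ty-c\in C_X^*,\quad y\in C_Y^*.$$

The space $X=\mathbb R^n$ carries the Euclidean norm, and $Y$ is an $m$-dimensional space with an arbitrary norm. The sets $C_X\subset X$ and $C_Y\subset Y$ are fixed closed convex cones, with dual cones $C_X^*$ and $C_Y^*$. We exclude the trivial case $C_X=\{0\}$ throughout. The data is $d=(A,b,c)$.

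The ellipsoid algorithm of Yudin and Nemirovskii [14] requires a starting ball, and $CP(d)$ does not come with one. Freund and Vera [4] therefore homogenized the problem and started from the unit ball. They considered three classes of cones, and instances that are primal and dual feasible with finite condition number $\mathcal C(d)$. For $0<\epsilon<\|d\|$, they proved that

$$O\left(n^2\ln\frac{\mathcal C(d)\|d\|}{c_1\epsilon}\right)$$

iterations produce an $\epsilon$-optimal solution, where $c_1$ depends on the cones and the norms. The journal version [5] has $\|c\|$ in place of $\|d\|$ and expresses $c_1$ through the widths of the cones. Our comparisons of numbered statements and numerical constants are with [4] only.

The proof in [4] inscribes a ball in the set of $\epsilon$-optimal solutions. It builds one ball for each cone, merges the two, and shrinks the result toward an optimal solution. Besides the standard analysis of the ellipsoid algorithm, it quotes four results:

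- Renegar's characterization of the distance to infeasibility [13];
- a second characterization of that distance, from [3];
- a proposition on balls in intersecting convex sets, from [3];
- Renegar's bounds on optimal solutions and optimal values [12].

We show (in Section 4) that the ball is unnecessary. An ellipsoid with a long chord parallel to each of its axes has large volume. It is therefore enough to find, for each unit vector $h$, a vector $p$ of moderate size for which $p+h$ and $p-h$ are both $\epsilon$-optimal in the homogenized problem. We write $p$ down as a sum of three vectors: one for $C_X$, one for $C_Y$, and one for the objective.

This removes the two ball constructions, their merger, the second characterization, and the division of the argument into classes. What remains of Renegar's theory is two estimates, and we prove each in a few lines by a rank-one perturbation. Apart from elementary convexity, the only result quoted in deriving the bounds of [4] is the volume reduction in one ellipsoid step.

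The shorter argument also gives more. It applies to cones that are not regular, and it lowers the power of $\mathcal C(d)$ in the underlying geometric estimate from four to three. For linear and semidefinite programming with Euclidean norms, it removes the dimension-dependent cone constant.

Several ingredients come from earlier work. The homogenization, the use of Renegar's estimate to restore feasibility, and the final move toward an optimal solution are all in [4]. Lemmas 6.1 and 6.2 are versions of parts of [13, Theorem 3.5] and [12, Theorem 1.1], and are not new as statements. Rank-one perturbation is an established method for such estimates; see Renegar [12], Peña [10], and Lewis [7]. That an ellipsoid of small volume has a short axis is used by Grötschel, Lovász, and Schrijver [6], and thin directions of cones are used by Dadush, Végh, and Zambelli [2]. Our cone constant comes from the theory of ordered normed spaces; see Messerschmidt [8]. A related constant, also equal to one for self-dual cones, occurs in Peña and Roshchina [11].

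Section 2 introduces the cone constant, and Section 3 describes the algorithm. Section 4 states the chord lemma and deduces the complexity results. Section 5 contains two complements, and Section 6 proves the chord lemma. We end this section by recalling the condition number.

Put $\|d\|=\max\{\|A\|,\|b\|,\|c\|\}$, where $\|A\|$ is the operator norm. Let $\mathcal F$ be the set of data for which $CP(d)$ and $CD(d)$ are both feasible. For $d\in\mathcal F$, define

$$\rho(d)=\sup\{\delta \mid d'\in\mathcal F \text{ whenever } \|d'-d\|\le\delta\},\qquad \mathcal C(d)=\frac{\|d\|}{\rho(d)},$$

with $\mathcal C(d)=\infty$ if $\rho(d)=0$. If $0\ne x\in C_X$, then the instance $(0,0,tx)$ is dual infeasible for every $t>0$. Hence $\rho(d)\le\|d\|$ and $\mathcal C(d)\ge1$. We abbreviate $\rho=\rho(d)$ and $\mathcal C=\mathcal C(d)$.

## 2 Further Notation, and Conormality Constants for a Cone

A closed convex cone $C$ is *regular* if it has interior points and contains no line. The *coefficient of linearity* of its dual cone is then

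$$\beta(C^*)=\max_{\|\bar v\|=1}\ \min\{y^T\bar v \mid y\in C^*,\ \|y\|_*=1\}\in(0,1]. \tag{1}$$

As in [4], we write $\beta^*=\beta(C_X^*)$ and $\bar\beta^*=\beta(C_Y^*)$ when the cones are regular.

Our argument needs only a substitute for the absolute value of a vector. The following property is known as absolute conormality [8]; we impose it within the span of the cone.

**Definition 2.1** *A number $\kappa\ge1$ is a conormality constant for the closed convex cone $C$ if for every $h\in\operatorname{span}C$ there is a vector $v$ with*

$$v+h\in C,\qquad v-h\in C,\qquad \|v\|\le\kappa\|h\|.$$

Every closed convex cone has such a constant. Indeed, a suitable multiple $v_0$ of a relative interior point is the center of a unit ball of $\operatorname{span}C$ lying in $C$, and we can take $v=\|h\|v_0$.

**Proposition 2.1** *The following are conormality constants for $C$:*

*(i) $\kappa=1$, if $C$ is a subspace;*

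*(ii) $\kappa=1/\beta(C^*)$, if $C$ is regular;*

*(iii) $\kappa=1$, if the norm is Euclidean and $C=C^*$.*

**Proof:** For (i), take $v=0$. For (ii), let $\bar v$ attain the maximum in (1), and take $v=\|h\|\bar v/\beta(C^*)$. Then $y^T(v\pm h)\ge0$ for all $y\in C^*$, so $v\pm h\in C^{**}=C$. For (iii), Moreau's decomposition [9] gives $h=h_+-h_-$ with $h_+,h_-\in C$ orthogonal. Take $v=h_++h_-$. ∎

For the nonnegative orthant and the positive semidefinite cone, the vector $v$ in (iii) is the usual absolute value of $h$. Part (iii) is not needed to recover the results of [4].

## 3 The Ellipsoid Algorithm, and the Homogenized Problem

### 3.1 The Ellipsoid Step

We use the following standard fact; see [1, Theorem 8.1]. For $k=1$ the step is bisection.

**Volume Reduction Theorem** *Let $E$ be an ellipsoid with center $\bar u$ in a $k$-dimensional Euclidean space, and let $a$ be a nonzero linear functional on that space. The ellipsoid step produces an ellipsoid $E'\supset\{u\in E\mid a^Tu\ge a^T\bar u\}$ with*

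$$\operatorname{vol}E'<e^{-1/(2(k+1))}\operatorname{vol}E. \tag{2}$$

### 3.2 The Homogenized Problem $HP(d)$

Give $X\times\mathbb R$ the Euclidean norm. For $u=(w,\theta)$, write

$$Mu=b\theta-Aw,\qquad K=C_X\times\mathbb R_+ .$$

Note that $\|Mu\|\le\sqrt2\,\|d\|\,\|u\|$. The substitution $x=w/\theta$ turns $CP(d)$ into

$$HP(d):\qquad \text{maximize } \frac{c^Tw}{\theta}\quad\text{s.t.}\quad u=(w,\theta)\in K,\quad Mu\in C_Y,\quad\theta>0 .$$

Let $z^*$ be the common optimal value. The $\epsilon$-optimal solutions of $HP(d)$ form the set

$$S=\{u=(w,\theta)\in K\mid Mu\in C_Y,\ \theta>0,\ c^Tw-(z^*-\epsilon)\theta\ge0\},$$

which is invariant under positive scaling. All feasible points lie in the subspace

$$V=\{u\in\operatorname{span}K\mid Mu\in\operatorname{span}C_Y\},\qquad k=\dim V\le n+1 .$$

The algorithm is that of [4], run in exact arithmetic in $V$, which we assume known. It starts with the unit ball $E_0$ of $V$, centered at the origin. An iteration examines the center $\bar u=(\bar w,\bar\theta)$ of $E_j$ and obtains $E_{j+1}$ by an ellipsoid step, with $a$ chosen as follows.

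- **Feasibility cut.** If $\bar\theta\le0$, take $a=(0,1)$. If $\bar w\notin C_X$ or $M\bar u\notin C_Y$, the separation oracle of that cone supplies a separating functional $y$ that is not identically zero on the span of the cone. Take $a=(y,0)$ or $a=M^Ty$, respectively. These cuts retain every feasible point, and they are nonzero on $V$ (Remark 6.1).
- **Optimality cut.** If $\bar u$ is feasible, take $a=(c,-c^T\bar w/\bar\theta)$. This cut retains every feasible point whose value is at least that of $\bar u$. If $a$ vanishes on $V$, then $\bar u$ is optimal and the algorithm stops.

The output is $\bar w/\bar\theta$ for the best feasible center examined.

## 4 Complexity Results

The complexity bounds rest on one lemma, whose proof is given in Section 6.

**Lemma 4.1** *Suppose that $d\in\mathcal F$ and $\mathcal C(d)<\infty$, and that $\kappa$ is a conormality constant for both $C_X$ and $C_Y$. For $\epsilon>0$, put*

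$$R=15\,\kappa\,\mathcal C(d)^3\max\{1,\|c\|/\epsilon\}.$$

*Then for every unit vector $h\in V$ there is a vector $p$ such that $p+h$ and $p-h$ both lie in $S$ and have norm at most $R$.*

**Theorem 4.1** *Under the hypotheses of Lemma 4.1, the ellipsoid algorithm finds an $\epsilon$-optimal solution of $HP(d)$, and so of $CP(d)$, within*

$$N=\lceil 2k(k+1)\ln R\rceil$$

*iterations.*

**Proof:** Suppose that none of the first $N$ centers lies in $S$. Then each of the first $N$ cuts retains $S$, so $E_N\supset S\cap E_0$.

Let $h$ be a unit vector along a principal axis of $E_N$. By Lemma 4.1, $E_N$ contains the two points $(p\pm h)/R$, whose difference is $2h/R$. Thus every semi-axis of $E_N$ has length at least $1/R$. Together with (2), this gives

$$R^{-k}\le\frac{\operatorname{vol}E_N}{\operatorname{vol}E_0}<e^{-N/(2(k+1))}\le R^{-k},$$

a contradiction. ∎

We now specialize to the three classes of [4]. In the table, $S_1$ and $S_2$ denote the costs of a feasibility cut on $C_X$ and on $C_Y$.

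| Class | $C_X$ | $C_Y$ | $k$ | $c_1$ | $\alpha$ | Cost $T$ of a cut |
|---|---|---|---|---|---|---|
| (i) | regular | regular | $n+1$ | $\beta^*\bar\beta^*$ | 63 | $\max\{2n,\ S_1,\ m+mn+S_2\}$ |
| (ii) | regular | $\{0\}$ | $n-m+1$ | $\beta^*$ | 32 | $\max\{2n,\ S_1\}$ |
| (iii) | $X$ | regular | $n+1$ | $\bar\beta^*$ | 32 | $\max\{2n,\ m+mn+S_2\}$ |

**Corollary 4.1** *Suppose that the cones belong to one of these classes, that $d\in\mathcal F$ and $\mathcal C(d)<\infty$, and that $0<\epsilon<\|d\|$. Then the number of iterations needed to find an $\epsilon$-optimal solution is at most*

$$\left\lceil 6k(k+1)\ln\left(\frac{3\,\mathcal C(d)}{c_1}\frac{\|d\|}{\epsilon}\right)\right\rceil\ \le\ \left\lceil 8k(k+1)\ln\left(\frac{\alpha\,\mathcal C(d)}{c_1}\frac{\|d\|}{\epsilon}\right)\right\rceil .$$

*If $\epsilon\le\|c\|$, then the factor $\|d\|/\epsilon$ may be replaced by $\|c\|/\epsilon$.*

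**Proof:** By Proposition 2.1 we may take $\kappa=1/c_1$. In Classes (i) and (iii), $V=X\times\mathbb R$. In Class (ii), $V=\ker M$. In that class $Ax=b'$ is solvable for all $b'$ near $b$, so $A$ is onto and $k=n-m+1$. Finally, $R\le(3\kappa\mathcal C\,t)^3$ for every $t\ge\max\{1,\|c\|/\epsilon\}$. Apply Theorem 4.1. ∎

The right-hand bound is exactly the bound of Theorems 4.1, 4.2, and 4.3 of [4].

Since the algorithm is unchanged, so is the work per iteration. It consists of one rank-one update and one cut, and the cut needs $c^T\bar w$, or an oracle call for $C_X$, or $M\bar u$ and an oracle call for $C_Y$. This is $k^2+T$ operations in the accounting of [4], which omits constant factors and the change of coordinates in Class (ii).

If each cone is a subspace or is self-dual in a Euclidean space, then Theorem 4.1 holds with $\kappa=1$. This covers the standard forms of linear, second-order cone, and semidefinite programming. By comparison, $1/\beta^*=\sqrt n$ for $C_X=\mathbb R^n_+$.

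## 5 Other Issues: Skewness of the Ellipsoids; the Power of $\mathcal C(d)$

Neither of the following observations is used elsewhere in the paper.

**Skewness of the Ellipsoids.** The skewness of an ellipsoid is the squared ratio of its longest semi-axis to its shortest. Assume the hypotheses of Lemma 4.1. Until an $\epsilon$-optimal center has been found, the proof of Theorem 4.1 shows that all semi-axes are at least $1/R$. Their product is at most $1$, so none exceeds $R^{k-1}$. During these iterations the logarithm of the skewness is therefore at most $2k\ln R$.

**The Power of $\mathcal C(d)$.** The exponent three in Lemma 4.1 cannot be lowered. (This concerns the lemma, and is not a lower bound on the number of iterations.) For $0<\delta\le1/2$ and $0<\epsilon\le1$, consider

$$\text{maximize } -\delta x_1-2x_2\quad\text{s.t.}\quad \delta^2x_1+\delta x_2\ge1,\quad x\ge0 .$$

Here $\kappa=1$ and $\|d\|\le3$. A perturbation of norm less than $\delta$ keeps the constraint coefficient of $x_2$ positive and both objective coefficients negative. It therefore preserves primal and dual feasibility, and so $\mathcal C\le3/\delta$.

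The optimal value is $-1/\delta$. Every $\epsilon$-optimal $x$ has $x_2\le\epsilon$ and $|1-\delta^2x_1|\le\epsilon\delta\le1/2$. Hence every $u=(w,\theta)\in S$ satisfies $\theta\le2\delta^2w_1$ and

$$|\theta-\delta^2w_1|\le\epsilon\delta\theta\le2\epsilon\delta^3\|u\|.$$

For $h=(0,0,1)$, the values of $\theta-\delta^2w_1$ at $p+h$ and $p-h$ differ by $2$. If both points lie in $S$, then one of them has norm at least $1/(2\epsilon\delta^3)$. Letting $\delta\to0$ proves the claim.

## 6 Technical Lemmas and Proofs

Throughout this section, $d\in\mathcal F$ and $\rho>0$. We prove two lemmas and then Lemma 4.1.

**Lemma 6.1** *For every $g\in Y$ there is $u\in K$ with $Mu+g\in C_Y$ and $\|u\|\le\|g\|/\rho$.*

**Proof:** For data $d'=(A',b',c)$ with associated map $M'$, put

$$U(d')=\{u\in K\mid M'u+g\in C_Y\}.$$

This closed convex set is nonempty whenever $\|d'-d\|<\rho$. Indeed, for large $\theta$ the instance $(A',b'+g/\theta,c)$ has a feasible point $x$, and then $\theta(x,1)\in U(d')$.

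Let $u_0$ be the point of $U(d)$ nearest the origin, and suppose that $\|u_0\|>\|g\|/\rho$. With $f=u_0/\|u_0\|^2$, the nearest-point inequality reads

$$f^Tu\ge1\quad\text{for all } u\in U(d). \tag{3}$$

Define $d'$ by $M'=M+gf^T$. Then $\|d'-d\|\le\|g\|/\|u_0\|<\rho$, so we can pick $u\in U(d')$. Since $M'u_0=Mu_0+g\in C_Y$, adding a positive multiple of $u_0$ keeps $u$ in $U(d')$. We may thus assume that $s=f^Tu\ge0$.

Now $Mu+(1+s)g=M'u+g\in C_Y$, so $u/(1+s)\in U(d)$. The value of $f$ at this point is $s/(1+s)<1$, contrary to (3). ∎

**Lemma 6.2** *$CP(d)$ has an optimal solution $x^*$ with $\|x^*\|\le\mathcal C^2$. If $z^*\ge0$, then $\|x^*\|\le\mathcal C$.*

**Proof:** We first show that every feasible $x$ satisfies

$$\rho\|x\|\le\max\{\|b\|,\,-c^Tx\}. \tag{4}$$

If not, choose $t$ strictly between the two sides, and put

$$f=x/\|x\|^2,\qquad A'=A-bf^T,\qquad c'=c+tf .$$

The instance $(A',b,c')$ is at distance $t/\|x\|<\rho$ from $d$, so it has a dual feasible point $y$. This gives the contradiction

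$$0\le(A'^Ty-c')^Tx=-y^T(b-Ax)-(c^Tx+t)<0 .$$

Next, let $(w,\theta)$ be given by Lemma 6.1 for $g=b$. Then $x_0=w/(1+\theta)$ is feasible and $\|x_0\|\le\mathcal C$, so $c^Tx_0\ge-\|d\|\,\mathcal C$. By (4), every feasible $x$ with $c^Tx\ge c^Tx_0$ has $\|x\|\le\mathcal C^2$. These points form a nonempty compact set, which therefore contains an optimal solution $x^*$. If $z^*\ge0$, then (4) gives $\|x^*\|\le\|b\|/\rho\le\mathcal C$. ∎

**Proof of Lemma 4.1:** We construct $p$ in the form

$$p=e+u+\lambda(x^*,1).$$

*The constraints.* Write $h=(h_w,h_\theta)$. Apply Definition 2.1 to $h_w$ and append the coordinate $|h_\theta|$ to obtain $e$. Apply it to $Mh$ to obtain $v$. Then

$$e\pm h\in K,\quad\|e\|\le\kappa,\qquad\quad v\pm Mh\in C_Y,\quad\|v\|\le\sqrt2\,\kappa\|d\| .$$

The vector $g=Me-v$ has norm at most $2\sqrt2\,\kappa\|d\|$. Lemma 6.1 gives $u\in K$ with $Mu+g\in C_Y$ and $\|u\|\le3\kappa\mathcal C$. The two points $q_\pm=e+u\pm h$ then satisfy

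$$q_\pm\in K,\qquad Mq_\pm=(Mu+g)+(v\pm Mh)\in C_Y,\qquad\|q_\pm\|\le5\kappa\mathcal C. \tag{5}$$

*The objective.* Put $\gamma=\max\{\|c\|,\epsilon\}$ and $L=\sqrt{\gamma^2+\max\{z^*,0\}^2}$. The linear function

$$\phi(w,\theta)=c^Tw-(z^*-\epsilon)\theta$$

satisfies $\phi(x^*,1)=\epsilon$. By the Cauchy–Schwarz inequality, $\phi(w,\theta)\ge-L\|(w,\theta)\|$ whenever $\theta\ge0$.

Take $\lambda=5\kappa\mathcal C L/\epsilon>0$. By (5), the points

$$p\pm h=q_\pm+\lambda(x^*,1)$$

lie in $K$, are mapped by $M$ into $C_Y$, have positive last coordinate, and satisfy $\phi\ge0$. Hence they lie in $S$.

*The norm.* By Lemma 6.2, either $z^*<0$ and $\|x^*\|\le\mathcal C^2$, or else $\|x^*\|\le\mathcal C$ and $0\le z^*\le\gamma\mathcal C$. In both cases $L\|(x^*,1)\|\le\gamma(1+\mathcal C^2)\le2\gamma\mathcal C^2$. Therefore

$$\|p\pm h\|\le5\kappa\mathcal C\left(1+\frac{2\gamma\,\mathcal C^2}{\epsilon}\right)\le15\,\kappa\,\mathcal C^3\,\frac{\gamma}{\epsilon}=R .\qquad∎$$

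**Remark 6.1** The feasibility cuts of Section 3.2 are nonzero on $V$. This is immediate if the oracles separate strictly. In general, choose relative interior points $e$ of $K$ and $v$ of $C_Y$, and let $u$ be given by Lemma 6.1 for $g=Me-v$. Then $q=e+u$ and $Mq$ are relative interior points of $K$ and $C_Y$, so $q\in V$. A functional that is bounded below on a cone, and is not identically zero on its span, is positive on its relative interior. Hence $a^Tq>0$ for every feasibility cut $a$.
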